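\documentclass[3p,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{proof-of-claim}{\begin{trivlist}\item\noindent{\em Proof of Claim.}}{\hfill {\footnotesize \qed}\end{trivlist}}

\begin{document}
\begin{frontmatter}

\title{Peer Oversight of Rare but Unknown Harms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Peer $k$-oversight requires that, whenever harm occurs, $k$ different agents could each have prevented it. The known way to achieve this computes the distribution of control from a complete list of the harmful outcomes. This article shows that, in tree-shaped mechanisms of bounded branching, no such list is needed if harm is rare. Suppose that a baseline policy takes each available action with probability at least $1/d$ and is known to cause harm with probability at most $p$. For fixed $k,d\ge 2$ and sufficiently small $p$, control can be assigned to $k$ agents at random, without reference to the harm, so that $k$-oversight fails with probability $\exp(-\Omega(p^{-1/(k-1)}))$. The bound does not depend on the length of the mechanism. On complete binary trees, it is shown to be optimal up to a factor of $\log(1/p)$ in the exponent, however many agents are used.
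\end{abstract}

\begin{keyword}
counterfactual responsibility \sep peer oversight \sep mechanism design \sep multiagent systems \sep random assignment of control
\end{keyword}

\end{frontmatter}

\section{Introduction}

In this article, we study whether a designer can arrange for agents to oversee one another without knowing which outcomes the oversight is meant to prevent. We begin with an example.

\subsection{Oversight and Knowledge of the Harm}\label{example section}

Consider a larger version of the factories example of \citet{mn26}. Factories $\mathrm{F}_1,\dots,\mathrm{F}_n$ act in this order, and each of them discharges its waste into either Lake A or Lake B. Some of the $2^n$ possible outcomes kill the fish. We call these outcomes {\em harmful}. The owner delegates the decisions to AI agents, each of which observes all the earlier decisions.

In the tradition of the principle of alternative possibilities~\citep{f69}, an agent is {\em responsible} for the death of the fish if, at some moment, it had a strategy that would have saved them whatever the other agents did. A mechanism ensures {\em peer $k$-oversight} if every harmful outcome has at least $k$ responsible agents. \citet{mn26} introduced this property. They proved that, if it can be obtained by redistributing control over the decision nodes, then $k$ agents are enough, and that a suitable distribution can be found in time polynomial in the number of nodes.

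Their algorithm works backwards from the harmful outcomes. To run it, the owner has to know exactly which combinations of discharges kill the fish. But an owner who knows this hardly needs the agents, because she can pick a safe combination herself. Oversight matters most when the agents can recognise dangers that the designer cannot.

Suppose, then, that the owner knows only that the fish rarely die: the fraction of harmful outcomes is at most $p$. She can estimate such a bound from random trials, without any understanding of the chemistry involved. Can she still set up $k$-oversight?

\subsection{Blind Assignments}

We let the owner draw the distribution of control by lottery and announce the result. If the lottery makes no use of the set of harmful outcomes, we call it a {\em blind assignment}. For two agents, the simplest lottery works. The next proposition restates a known counting identity, see Section~\ref{related work}.

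\begin{proposition}\label{coin proposition}
Let each factory be given to agent Red or to agent Green by an independent toss of a fair coin. If a fraction $p$ of the outcomes is harmful, then the resulting mechanism ensures two-oversight with probability at least $1-2p$.
\end{proposition}
\begin{proof}
By symmetry, it suffices to show that Red lacks an upfront strategy to avoid harm with probability exactly $p$. We use induction on $n$, the case $n=0$ being immediate. Let $E_A$ and $E_B$ be the events that Red cannot avoid harm after $\mathrm{F}_1$ discharges into Lake A and into Lake B, respectively. These events do not depend on the first coin. If Red receives $\mathrm{F}_1$, then it fails on $E_A\cap E_B$. Otherwise, it fails on $E_A\cup E_B$. Thus, it fails with probability
$$
\tfrac12\Pr[E_A\cap E_B]+\tfrac12\Pr[E_A\cup E_B]=\tfrac12\Pr[E_A]+\tfrac12\Pr[E_B],
$$
which equals $p$ by the induction hypothesis.
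\end{proof}

One might hope to obtain three-oversight by rolling a die instead. In fact, there are exponentially rare harms for which no distribution of whole factories works.

\begin{proposition}\label{static proposition}
Suppose that the fish die when at least $2n/3$ factories discharge into Lake A. Then the fraction of harmful outcomes is at most $e^{-n/18}$, but no distribution of the factories among any number of agents ensures three-oversight.
\end{proposition}
\begin{proof}
The first statement is an instance of the inequality of \citet{h63}. For the second, consider the outcome in which all factories use Lake A. An agent that controls at most $n/3$ factories cannot save the fish at any moment, since the others may keep using Lake A. At most two agents control more than $n/3$ factories.
\end{proof}

Thus, for $k\ge 3$, control has to depend on the earlier decisions, as it also does in the construction of \citet{mn26}. A natural attempt is a line of succession. Agent 1 receives a random plan and stays in control for as long as it follows this plan. If it departs from the plan, agent 2 takes over with a new random plan, and so on. The trouble is that agent 1 can choose {\em when} to depart. This lets it search through $n$ plans for one that is bad for its successors. A union bound over such searches requires $p$ to shrink polynomially with $n$, which is of no use for a long-running system.

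\subsection{Contribution}

We show that blind $k$-oversight is possible for every $k$, under a rarity condition that does not involve the length of the mechanism. Our setting is any decision tree with a {\em baseline} policy that takes each available action with probability at least $1/d$. In the example above, the baseline tosses a fair coin and $d=2$. The {\em risk} of a harm is its probability under the baseline.

Theorem~\ref{main theorem} gives a constant $C$, depending only on $k$ and $d$, with the following property. For each $p\le 1/(2C)$, there is a blind assignment to $k$ agents such that, for every harm of risk at most $p$, each of the agents has an upfront strategy to avoid this harm, except with probability at most
$$
k\cdot 2^{-\lfloor (2Cp)^{-1/(k-1)}\rfloor}.
$$
This probability concerns only the designer's lottery. If the lottery succeeds, then any single agent can prevent the harm with certainty, even when the other $k-1$ agents collude. For small $p$, the chance that the lottery fails is far smaller than $p$ itself. The construction adds no votes, messages, or other moves to the mechanism. It only decides who controls the existing nodes.

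Theorem~\ref{lower theorem} shows that the power $1/(k-1)$ is the best possible, already for the factories example and even if any number of agents may be used. The two theorems also have a consequence that does not mention lotteries. One fixed assignment ensures $k$-oversight simultaneously for all members of any given family of $2^m$ harms, provided that their risks are below a threshold of order $m^{-(k-1)}$. This order is optimal up to logarithmic factors.

The results have two limitations. They concern trees, so they apply to a general graph only after it is unfolded and control is allowed to depend on the history. Also, they are sharp in $p$ but not in $k$: our constant is $C=d^{O(k^3\log k)}$, while our lower bound on it is only $d^{k-1}/k$.

\section{Mechanisms, Risk, and Blind Oversight}

We separate the part of a mechanism that the designer sees from the part that she does not.

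\begin{definition}\label{tree}
For an integer $d\ge 2$, a {\bf\em $d$-bounded tree} is a finite or infinite rooted tree together with a {\bf\em baseline} $\pi$, where
\begin{enumerate}
\item each node either is a {\bf\em sink}, with no children, or is a {\bf\em decision node}, with at least two children,
\item for each decision node $u$, the numbers $\pi(u,v)$ form a probability distribution on the children $v$ of $u$, and each of them is at least $1/d$.
\end{enumerate}
\end{definition}
In particular, a node has at most $d$ children. We denote the root by $o$. The {\em baseline walk} from a node $u$ starts at $u$ and repeatedly moves to a child drawn according to $\pi$. By $\pi_u(v)$ we mean the probability that this walk visits $v$.

\begin{definition}\label{risk}
A {\bf\em harm} is a set $H$ of sinks. Its {\bf\em risk} $r(H)$ is the probability that the baseline walk from the root ends in $H$.
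\end{definition}
The example of Section~\ref{example section} is the complete binary tree of depth $n$ with the uniform baseline. There, the risk is the fraction of outcomes that are harmful.

An {\em assignment} names, for each decision node, the agent that controls it. A tree, a harm, and an assignment together form a {\em mechanism}. The next definition is that of \citet{mn26}, specialised to trees.

\begin{definition}\label{oversight}
A {\bf\em strategy} of an agent selects a child of each node that the agent controls. It {\bf\em avoids harm from} a node $u$ if no path from $u$ that follows these selections ends in $H$. An agent is {\bf\em responsible} along a path that ends in $H$ if it has a strategy that avoids harm from some node of the path. A mechanism ensures {\bf\em $k$-oversight} if each path from the root to $H$ has at least $k$ responsible agents.
\end{definition}
If each of $k$ agents can avoid harm from the root, then the mechanism ensures $k$-oversight.

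\begin{definition}\label{blind}
A {\bf\em blind assignment} on a $d$-bounded tree is a probability distribution over assignments. Its {\bf\em failure probability} for a harm $H$ is the probability that the resulting mechanism does not ensure $k$-oversight.
\end{definition}
The same distribution has to serve all harms. The harm may be the worst one for this distribution, but it does not depend on the outcome of the draw. A strategy, on the other hand, may depend on both the harm and the drawn assignment.

For a set of nodes $B$, let $r_B(u)$ be the probability that the baseline walk from $u$ visits $B$, and let $r_B^N(u)$ be the probability that it does so within $N$ steps. Both numbers equal 1 if $u\in B$. We need two standard facts about these probabilities.

\begin{lemma}\label{walk lemma}
Let $B$ and $D$ be sets of nodes, let $X_0,X_1,\dots$ be the baseline walk from $u$, and let $\tau\le\infty$ be the time of its first visit to $D$.
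\begin{enumerate}
\item If $r_B(v)\ge\theta>0$ for each $v\in D$, then $r_D(u)\le r_B(u)/\theta$.
\item $\E\sum_{t<\tau}r_D^N(X_t)\le N\, r_D(u)$ for each $N\ge 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
After its first visit to $D$, the walk visits $B$ with probability at least $\theta$. Hence, $r_B(u)\ge\theta\, r_D(u)$. For item~2, the term with index $t$ contributes $\Pr[t<\tau\le t+N]$ to the expectation. Each finite value of $\tau$ satisfies these inequalities for at most $N$ values of $t$, and $\Pr[\tau<\infty]=r_D(u)$.
\end{proof}

\section{First Result: The Designer Need Not Know the Harm}

Throughout this section, fix $k\ge 2$, agents $1,\dots,k$, and a $d$-bounded tree. It is convenient to have no sinks, so we attach to each sink an infinite binary tree with the uniform baseline. A set of nodes is {\em closed} if it contains all descendants of its members. The {\em closure} of a set is obtained by adding these descendants. Avoiding a harm from the root is now the same as never visiting its closure.

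We use the following constants, where $i\ge 1$:
$$
K=d^k,\qquad \delta_i=K^{-2^{i+1}},\qquad A_i=K^{2ki},\qquad N_i=3kK^{4i}.
$$
Note that $K\ge 4$, $kd\le K$, $2ki\le K^i$, $\delta_1=K^{-4}$, and $\delta_{i+1}=\delta_i^2$.

The construction keeps the line of succession from the introduction, but it replaces each random plan with a {\em script} that leaves some decisions open. Our aim is a random script that is likely to work at all nodes of a baseline walk {\em simultaneously}. Then little can be gained by choosing the moment of succession.

\begin{definition}\label{script}
A {\bf\em script} at a node $u$ is a subtree rooted at $u$ in which each node is either
\begin{enumerate}
\item {\bf\em fixed}: exactly one of its children is in the script, or
\item {\bf\em free}: all its children are in the script, and it is labelled with an agent.
\end{enumerate}
An agent {\bf\em escapes} a set $B$ in the script if it can select a child of each node with its label so that no path from $u$ inside the script that follows these selections visits $B$. Otherwise, the agent is {\bf\em trapped} by $B$.
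\end{definition}
A plan is a script with only fixed nodes, and an assignment is a script with only free nodes. By K\H{o}nig's lemma, a trapped agent is already trapped within a finite depth. Thus, the events considered below are measurable.

Until the end of Lemma~\ref{guard lemma}, let $B$ be an arbitrary closed set. The words ``escapes'' and ``trapped'' refer to this set. None of the scripts that we define depends on it.

\subsection{Rounds}

The first building block gives each agent a choice between independent continuations.

\begin{definition}\label{round}
A {\bf\em turn} of agent $a$ at a node $w$ is a finite subtree rooted at $w$ whose inner nodes are free and labelled with $a$. Its leaves are called {\bf\em exits}. A {\bf\em round} consists of a turn of agent 1, a turn of agent 2 at each of its exits, and so on up to agent $k$. The exits of the turns of agent $k$ are the {\bf\em ends} of the round. The round has {\bf\em width} $L$ if each of its turns has at least $L$ exits.
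\end{definition}
A round is {\em short} if each turn consists of a single decision. In the factories example, a short round gives $k$ consecutive factories to agents $1,\dots,k$. A short round at $u$ has width 2 and at most $K$ ends, and $\pi_u(v)\ge 1/K$ for each end $v$.

\begin{lemma}\label{round lemma}
Let a random script consist of a given round of width $L$, followed by independent random scripts at its ends. If agent $a$ is trapped in the script at an end $v$ with probability $f(v)$, then it is trapped in the whole script with probability at most $\big(\sum_v f(v)/L\big)^L$.
\end{lemma}
\begin{proof}
For each node $w$ at which a turn of $a$ begins, choose $L$ exits of this turn. Call such an exit $y$ {\em spoiled} if $a$ is trapped at some end that is equal to $y$ or lies below it. For a node $x$ of the round, let $F_x$ be the sum of $f(v)$ over the ends $v$ that are equal to $x$ or lie below it. Exit $y$ is spoiled with probability at most $F_y$, independently of the other exits. By the inequality of arithmetic and geometric means, all $L$ exits chosen for $w$ are spoiled with probability at most $(F_w/L)^L$. Hence, this happens for some $w$ with probability at most
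$$
\sum_w (F_w/L)^L\le\Big(\sum_w F_w/L\Big)^L=\Big(\sum_v f(v)/L\Big)^L.
$$
Otherwise, agent $a$ can steer each of its turns to an exit that is not spoiled. The round then finishes at an end $v$ from which $a$ escapes. In particular, $v\notin B$. Because $B$ is closed, no earlier node of the path is in $B$ either.
\end{proof}

\begin{lemma}\label{many rounds lemma}
Let a random script consist of $i$ consecutive short rounds, followed by independent random scripts in each of which agent $a$ is trapped with probability at most $\lambda$. Then $a$ is trapped in the whole script with probability at most $K^{-2}(K^2\lambda)^{2^i}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{round lemma}, one short round turns a bound $\lambda$ into the bound $(K\lambda/2)^2\le K^{-2}(K^2\lambda)^2$. The statement follows by induction on $i$.
\end{proof}
In particular, if $\lambda=K^{-4}$, then the bound is $K^{-2}\delta_i$.

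\subsection{Watches}

A long sequence of rounds protects all agents well in a region where the risk stays low. In other regions, it lets a coalition drive the risk up, as in Proposition~\ref{static proposition}. A blind designer cannot tell how many rounds are safe. We therefore let the agents decide. Each agent may call for a sequence of rounds once, and the longer it waits, the more rounds it gets.

\begin{definition}\label{watch}
For a set of agents $R$, the {\bf\em watch} $W(R)$ at a node $u$ is a random script, defined by recursion on $|R|$ as follows.
\begin{enumerate}
\item Draw a baseline walk $X_0,X_1,\dots$ from $u$, called the {\bf\em spine}. Independently, for each $i\ge 1$, draw a time $T_i$ uniformly from $\{K^{4i},\dots,2K^{4i}-1\}$.
\item For each $i\ge 1$ and $b\in R$, the node $X_{T_i+b-1}$ is free and labelled with $b$. It is called the {\bf\em offer of rank} $i$ to agent $b$. All other nodes of the spine are fixed.
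\item At each child of this offer that is not on the spine, attach a {\bf\em review of rank} $i$. It consists of $i$ consecutive short rounds, followed by independent copies of $W(R\setminus\{b\})$.
\end{enumerate}
\end{definition}
The offers are distinct nodes because $2K^{4i}+k\le K^{4(i+1)}$. An agent {\em declines} an offer by staying on the spine and {\em accepts} it by leaving the spine. By the ends of a review we mean the ends of its last round. For a review of rank $i$, they are at most $k+ki\le 2ki$ steps below $X_{T_i}$.

The next lemma shows that reviews called by the others do little damage, even to an agent that has already used its own call. The reason is that a review held at a random time is unlikely to coincide with a rise in the risk.

\begin{lemma}\label{passive lemma}
If $r_B(u)\le K^{-5(|R|+1)}$, then each agent $a\in\{1,\dots,k\}$ is trapped in the watch $W(R)$ at $u$ with probability at most $K^{-4}$.
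\end{lemma}
\begin{proof}
We use induction on $m=|R|$.

\vspace{1mm}\noindent{\em Base Case}: $m=0$. The watch is just its spine, which visits $B$ with probability $r_B(u)\le K^{-5}$.

\vspace{1mm}\noindent{\em Induction Step}: $m\ge 1$. Let $G=\{v\mid r_B(v)>K^{-5m}\}$. Then $B\subseteq G$, and $r_G(u)\le K^{-5}$ by item~1 of Lemma~\ref{walk lemma}. Let $\tau$ be the time at which the spine first visits $G$. We bound the probabilities of three events.

The first event is that $\tau<\infty$. Its probability is at most $K^{-5}$.

The second event is that $\tau=\infty$ but, for some $i$, set $G$ has a node at most $2ki$ steps below $X_{T_i}$. In this case, $r_G^{2ki}(X_{T_i})\ge d^{-2ki}=K^{-2i}$. Time $T_i$ is independent of the spine and takes each value with probability at most $K^{-4i}$. Thus, by Markov's inequality and item~2 of Lemma~\ref{walk lemma}, the second event has probability at most
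$$
\sum_{i\ge 1}K^{2i}K^{-4i}\;\E\sum_{t<\tau}r_G^{2ki}(X_t)
\le\sum_{i\ge 1}2ki\,K^{-2i}\,r_G(u)
\le\sum_{i\ge 1}K^{-i}\,r_G(u)\le K^{-5}.
$$

The third event is that neither of the first two occurs, but $a$ is trapped in one of the reviews attached to the spine. Condition on a spine and on times for which neither of the first two events occurs. Then the ends of all these reviews are outside $G$, so the induction hypothesis applies to the watches that begin there. By Lemma~\ref{many rounds lemma}, agent $a$ is trapped in a given review of rank $i$ with probability at most $K^{-2}\delta_i$. At most $kd\le K$ reviews of each rank are attached to the spine. Hence, the third event has probability at most $K^{-1}\sum_i\delta_i\le 2K^{-5}$.

If none of the three events occurs, then the spine avoids $B$ and agent $a$ escapes in every review attached to it. Thus, $a$ escapes in the watch. Finally, $4K^{-5}\le K^{-4}$.
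\end{proof}

An agent that still has its call can do much better. Define the set of {\em dangerous} nodes
\begin{equation}\label{danger}
D=\{v\mid r_B(v)>K^{-5k}\},
\end{equation}
and note that $B\subseteq D$. The next lemma says that, up to a very small error, only nearby danger matters to such an agent.

\begin{lemma}\label{active lemma}
For each node $u$ and each $i\ge 1$, each agent $a$ is trapped in the watch $W(\{1,\dots,k\})$ at $u$ with probability at most $A_i\big(r_D^{N_i}(u)+\delta_i\big)$.
\end{lemma}
\begin{proof}
Let agent $a$ decline all offers of rank less than $i$ and accept the first offer of rank $i$ that it receives. Let $P$ be the random subtree formed by all paths of the script on which $a$ behaves in this way, cut off at the ends of the review that $a$ accepts. All other choices at free nodes, including those of $a$ inside the rounds, are unrestricted.

Agent $a$ belongs to the set $R$ of every watch that a path in $P$ runs through. Hence, the path leaves each of these spines at an offer of rank at most $i$. Every such departure removes an agent from $R$, so the path runs through at most $k$ spines. One spine and the rounds that follow it contribute at most $T_i+2ki\le 3K^{4i}$ steps. At most $2ki$ of these steps start at free nodes: at most $ki$ at offers and at most $ki$ in the rounds. Therefore, each path in $P$ has at most $N_i$ steps, of which at most $2k^2i$ start at free nodes. Since $d^{2k^2i}=A_i$, the tree $P$ has at most $A_i$ leaves.

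\begin{claim}\label{reach claim}
$\Pr[v\in P]\le A_i\,\pi_u(v)$ for each node $v$ in the subtree of $u$.
\end{claim}
\begin{proof-of-claim}
Let $v_0,\dots,v_n$ be the path from $u$ to $v$. Reveal the script along this path, revealing the times of a watch when the watch begins and its spine one step at a time. If $v_t\in P$, let $Y_t=d^{-s}/\pi_u(v_t)$, where $s$ is the number of free nodes among $v_0,\dots,v_{t-1}$. Otherwise, let $Y_t=0$.

If $v_t$ is not an inner node of $P$, then $Y_{t+1}=0$. If it is a fixed inner node, then $v_{t+1}\in P$ with conditional probability $\pi(v_t,v_{t+1})$, so the conditional expectation of $Y_{t+1}$ is $Y_t$. If it is a free inner node, then $Y_{t+1}\le Y_t$ because $d\,\pi(v_t,v_{t+1})\ge 1$. Thus, $\E Y_n\le Y_0=1$. It remains to observe that $Y_n\ge 1/(A_i\pi_u(v))$ whenever $v\in P$.
\end{proof-of-claim}

Sum the inequality of Claim~\ref{reach claim} over all nodes $v$ that are at most $N_i$ steps below $u$ and are the first dangerous node on their path from $u$. This shows that $P$ meets $D$ with probability at most $A_i\,r_D^{N_i}(u)$.

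Now condition on the part of the script that determines $P$, and suppose that $P$ does not meet $D$. The watches that begin at the leaves of $P$ are still independent, and each of them has $|R|\le k-1$. By equation~\eqref{danger}, Lemma~\ref{passive lemma} applies to all of them. Hence, by Lemma~\ref{many rounds lemma}, agent $a$ is trapped in a given review that it accepts in $P$ with probability at most $\delta_i$. There are at most $A_i$ such reviews. Thus, except with probability at most $A_i\delta_i$, agent $a$ escapes in all of them. In that case, it escapes in the whole watch, because the play stays in $P$, and so outside $B$, until one of these reviews begins.
\end{proof}

\subsection{Guards and Succession}

We can now define the script that replaces a random plan.

\begin{definition}\label{guard}
A {\bf\em guard} at a node $u$ consists of two consecutive short rounds, followed by independent copies of the watch $W(\{1,\dots,k\})$.
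\end{definition}

The next lemma is the main step of the proof. It says that the nodes at which a guard fails are, taken together, only a constant factor easier to hit than set $B$ itself. This is what removes the length of the mechanism from the final bound.

\begin{lemma}\label{guard lemma}
There is a constant $C_0=K^{O(k\log k)}$, depending only on $k$ and $d$, with the following property. Draw a guard at every node, and let $B^*$ be the set of nodes $u$ such that some agent is trapped in the guard at $u$. Then $\E\, r_{B^*}(o)\le C_0\,r_B(o)$.
\end{lemma}
\begin{proof}
Let $g(u)=\Pr[u\in B^*]$ and $h_i(u)=r_D^{N_i+2k}(u)$, where set $D$ is given by equation~\eqref{danger}.

\begin{claim}\label{kernel claim}
$g(u)\le\sum_{j\ge 1}K^{20}A_j^4\,\delta_j\,h_j(u)$ for each node $u$.
\end{claim}
\begin{proof-of-claim}
First, suppose that $h_i(u)\le\delta_i$ for some $i$. Each end $v$ of the two opening rounds has $\pi_u(v)\ge K^{-2}$, so $r_D^{N_i}(v)\le K^2h_i(u)\le K^2\delta_i$. By Lemma~\ref{active lemma}, a given agent is trapped in the watch at $v$ with probability at most $K^3A_i\delta_i$. Apply Lemma~\ref{many rounds lemma} to the two rounds and sum over the $k\le K^2$ agents. We obtain
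\begin{equation}\label{quiet bound}
g(u)\le K^{20}A_i^4\,\delta_i^4\qquad\text{whenever } h_i(u)\le\delta_i.
\end{equation}
If $h_i(u)\le\delta_i$ for all $i$, then $g(u)=0$ because $A_i\delta_i$ tends to zero. Otherwise, let $j$ be the least index such that $h_j(u)>\delta_j$. There are two cases.

\noindent{\em Case 1}: $j=1$. Then the first term of the sum in the claim is at least $K^{20}\delta_1^2\ge 1\ge g(u)$.

\noindent{\em Case 2}: $j>1$. Apply statement~\eqref{quiet bound} with $i=j-1$. Since $A_{j-1}\le A_j$ and $\delta_{j-1}^4=\delta_j^2\le\delta_jh_j(u)$, the term with index $j$ is at least $g(u)$.
\end{proof-of-claim}

Let $X_0,X_1,\dots$ be a baseline walk from the root, independent of the guards, and let $\tau$ be the time of its first visit to $D$. If the walk visits $B^*$, then either $\tau<\infty$ or $X_t\in B^*$ for some $t<\tau$. Thus, by Claim~\ref{kernel claim} and item~2 of Lemma~\ref{walk lemma},
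$$
\E\, r_{B^*}(o)\le r_D(o)+\E\sum_{t<\tau}g(X_t)
\le r_D(o)\Big(1+\sum_{j\ge 1}K^{20}A_j^4\,\delta_j\,(N_j+2k)\Big).
$$
By item~1 of the same lemma, $r_D(o)\le K^{5k}r_B(o)$. Since $N_j+2k\le K^{4j+2}$ and $k\ge 2$, the term of the series with index $j$ is at most
$$
K^{22+8kj+4j-2^{j+1}}\le K^{-j}\cdot K^{22kj-2^{j+1}}.
$$
The exponent $22kj-2^{j+1}$ is positive only for $j=O(\log k)$, so its maximum is $O(k\log k)$. Therefore, the series converges and its sum is $K^{O(k\log k)}$.
\end{proof}

A guard is not yet an assignment, because nothing in a mechanism forces the moves at fixed nodes. The line of succession takes care of this.

\begin{lemma}\label{succession lemma}
There is a blind assignment to agents $1,\dots,k$ such that, for each closed set $B$, the probability that some agent cannot avoid $B$ from the root is at most $(dC_0)^k\,r_B(o)$.
\end{lemma}
\begin{proof}
For each $j\in\{1,\dots,k\}$ and each node $u$, independently draw a guard $S_j(u)$ at $u$. We define an assignment $\alpha_j(u)$ on the subtree of $u$ by downward recursion on $j$. Assignment $\alpha_{k+1}(u)$ gives all nodes to agent $k$. For $j\le k$, assignment $\alpha_j(u)$
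\begin{enumerate}
\item gives each free node of $S_j(u)$ to the agent that labels it,
\item gives each fixed node of $S_j(u)$ to agent $j$,
\item agrees with $\alpha_{j+1}(v)$ on the subtree of each node $v\notin S_j(u)$ whose parent is in $S_j(u)$.
\end{enumerate}
The required blind assignment is $\alpha_1(o)$.

Consider any closed set $B$. Let $B_{k+1}=B$. For $j=k,\dots,1$, let $B'_j$ be the closure of the set that consists of the nodes of $B_{j+1}$ and their parents. Let $B_j$ be the closure of the set of nodes $u$ such that some agent is trapped by $B'_j$ in $S_j(u)$. Every agent is trapped at a node of $B'_j$, so $B\subseteq B_{j+1}\subseteq B'_j\subseteq B_j$.

\begin{claim}\label{succession claim}
If $u\notin B_j$, then, under $\alpha_j(u)$, each agent $a\ge j$ has a strategy that avoids $B$ from $u$.
\end{claim}
\begin{proof-of-claim}
We use downward induction on $j$. For $j=k+1$, there is no such agent. Let $j\le k$. Since $u\notin B_j$, agent $a$ escapes $B'_j$ in $S_j(u)$. Let it make the corresponding selections at its free nodes. Then the play avoids $B'_j$, and thus $B$, for as long as it stays in the script.

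\noindent{\em Case 1}: $a=j$. The agent also controls all fixed nodes. By following the script there, it keeps the play in the script forever.

\noindent{\em Case 2}: $a>j$. Suppose that the play leaves the script by a step from $w$ to $v$. Then $w\notin B'_j$, so $v\notin B_{j+1}$. By the induction hypothesis, agent $a$ has a strategy that avoids $B$ from $v$ under $\alpha_{j+1}(v)$. The subtrees of different such nodes $v$ are disjoint from one another and from the script. Hence, all these selections combine into a single strategy.
\end{proof-of-claim}

The function $r_{B_{j+1}}$ is at least $1/d$ on the nodes of $B_{j+1}$ and on their parents. Taking the closure of a set does not change the probability that the walk from the root visits it. Thus, $r_{B'_j}(o)\le d\,r_{B_{j+1}}(o)$ by item~1 of Lemma~\ref{walk lemma}. Set $B'_j$ is determined by the guards with indices greater than $j$, which are independent of the guards with index $j$. Conditioning on the former and applying Lemma~\ref{guard lemma}, we obtain
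$$
\E\, r_{B_j}(o)\le dC_0\,\E\, r_{B_{j+1}}(o).
$$
Therefore, $\Pr[o\in B_1]\le\E\, r_{B_1}(o)\le(dC_0)^k\,r_B(o)$. The lemma now follows from Claim~\ref{succession claim} with $j=1$.
\end{proof}

One wide round at the root turns this linear bound into our first main result.

\begin{theorem}\label{main theorem}
For all integers $k,d\ge 2$, there is a constant $C=d^{O(k^3\log k)}$ with the following property. For each $d$-bounded tree and each integer $L\ge 1$, there is a blind assignment to $k$ agents such that, for every harm $H$, with probability at least
$$
1-k\big(C\,L^{k-1}\,r(H)\big)^L,
$$
each of the $k$ agents has a strategy that avoids harm from the root. In particular, for each $p$ such that $0<p\le 1/(2C)$, there is a blind assignment to $k$ agents whose failure probability is at most
$
k\cdot 2^{-\lfloor(2Cp)^{-1/(k-1)}\rfloor}
$
for every harm of risk at most $p$.
\end{theorem}
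\begin{proof}
Begin with a round in which a turn that starts at a node $w$ exits at the first nodes $y$ such that $\pi_w(y)\le 1/L$. Such a turn is finite, because each edge has baseline probability at most $1-1/d$. The numbers $\pi_w(y)$ sum to 1 over its exits, and each of them lies between $1/(dL)$ and $1/L$. Hence, the round has width $L$, and $\pi_o(v)\ge(dL)^{-k}$ for each of its ends $v$. Give the nodes of each turn to the agent whose turn it is. On the subtrees of the ends, use independent copies of the blind assignment from Lemma~\ref{succession lemma}.

Consider any harm $H$, and let $B$ be its closure. Summing over the ends of the round,
$$
\sum_v r_B(v)\le(dL)^k\sum_v\pi_o(v)\,r_B(v)=(dL)^k\,r(H).
$$
Thus, by Lemma~\ref{succession lemma} and Lemma~\ref{round lemma}, a given agent is unable to avoid $B$ from the root with probability at most $\big((d^2C_0)^kL^{k-1}r(H)\big)^L$. Let $C=(d^2C_0)^k$ and sum over the $k$ agents. Finally, remove the binary trees that we attached to the sinks. A strategy that avoids $B$ restricts to a strategy that avoids $H$ in the original tree.

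For the last statement of the theorem, take $L=\lfloor(2Cp)^{-1/(k-1)}\rfloor$.
\end{proof}

The failure probability is small enough for one assignment to handle many harms at once. For example, these could be all sufficiently rare harms that have an $m$-bit description in a fixed language.

\begin{corollary}\label{family corollary}
Let $m\ge 0$ be an integer and let $\mathcal H$ be a family of at most $2^m$ harms in a $d$-bounded tree, each of risk at most $1/(2C(m+k)^{k-1})$. Then a single assignment to $k$ agents ensures $k$-oversight for every harm in $\mathcal H$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main theorem} with $L=m+k$. The drawn assignment fails for some member of $\mathcal H$ with probability at most $2^m\cdot k\cdot 2^{-m-k}<1$.
\end{proof}

Some condition on the risk that is exponential in $k$ is necessary, even for a designer who knows the harm. In a complete $d$-ary tree of depth at least $k-1$ with the uniform baseline, let $H$ consist of all sinks in the subtree of one node of depth $k-1$. Only the agents that control the $k-1$ proper ancestors of this node can be responsible. Thus, no assignment ensures $k$-oversight, although $r(H)=d^{-(k-1)}$. Taking $L=1$ shows that any constant for which Theorem~\ref{main theorem} holds satisfies $C\ge d^{k-1}/k$.

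\section{Second Result: The Exponent Cannot Be Improved}

Theorem~\ref{main theorem} uses only $k$ agents and makes all of them responsible from the start. Definition~\ref{oversight} allows more: a designer could employ many agents and let different ones become responsible along different paths. In this section, we show that this freedom does not improve the power $1/(k-1)$. We work in the complete binary tree with the uniform baseline. The next lemma shows that every assignment is defeated by a harm that is both rare and simple.

\begin{lemma}\label{weak spot lemma}
Let $k\ge 2$, $\ell\ge 1$, and $n\ge k\ell$ be integers. For each assignment on the complete binary tree of depth $n$, to any number of agents, there is a nonempty set $Z$ of at most $k2^\ell$ nodes of depth $k\ell$ such that the assignment does not ensure $k$-oversight for the harm consisting of all sinks in the closure of $Z$.
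\end{lemma}
\begin{proof}
For an agent $a$ and a node $u$ of depth at most $k\ell$, define a set $Z_a(u)$ recursively. If $u$ has depth $k\ell$, then $Z_a(u)=\{u\}$. Otherwise, let $v$ and $v'$ be the children of $u$. If $a$ controls $u$, then $Z_a(u)=Z_a(v)\cup Z_a(v')$. If not, then $Z_a(u)$ is the smaller of these two sets, with ties broken arbitrarily. By induction, if all sinks in the closure of $Z_a(u)$ are harmful, then $a$ has no strategy that avoids harm from $u$.

Construct a path $u_0,\dots,u_{k\ell}$ from the root as follows. If agent $b$ controls $u_t$, then name its children $u_{t+1}$ and $u'_{t+1}$ so that $|Z_b(u_{t+1})|\ge|Z_b(u'_{t+1})|$. Let $m_a(t)$ be the number of nodes among $u_t,\dots,u_{k\ell-1}$ that agent $a$ controls. Note that $|Z_a(u_t)|\le 2|Z_a(u_{t+1})|$ if $a$ controls $u_t$, and $|Z_a(u_t)|\le|Z_a(u_{t+1})|$ otherwise. Hence,
\begin{equation}\label{size bound}
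|Z_a(u_t)|\le 2^{m_a(t)}.
\end{equation}

Call agent $a$ {\em busy} if $m_a(0)>\ell$. There are at most $k-1$ busy agents. Let $Z$ consist of the node $u_{k\ell}$ and of all nodes in the sets $Z_b(u'_{t+1})$, where $t<k\ell$ and $u_t$ is controlled by an agent $b$ that is not busy. By inequality~\eqref{size bound} and the choice of the path, such an agent $b$ contributes at most
$$
1+2+\dots+2^{m_b(0)-1}=2^{m_b(0)}-1\le\frac{m_b(0)}{\ell}\,(2^\ell-1)
$$
nodes, where the last step uses the convexity of the function $2^x-1$. The numbers $m_b(0)$ sum to at most $k\ell$. Thus, $|Z|\le 1+k(2^\ell-1)\le k2^\ell$.

Let all sinks in the closure of $Z$ be harmful, and extend the path to any sink. Consider an agent $b$ that is not busy. It cannot avoid harm from $u_{k\ell}$ or from any later node. Suppose that it cannot avoid harm from $u_{t+1}$. If it does not control $u_t$, then it cannot avoid harm from $u_t$. If it does, then it cannot avoid harm from the other child $u'_{t+1}$ either, because $Z_b(u'_{t+1})\subseteq Z$. So again it cannot avoid harm from $u_t$. By downward induction, agent $b$ is not responsible along the path. Therefore, at most $k-1$ agents are responsible along it.
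\end{proof}

In particular, randomness is necessary in Theorem~\ref{main theorem}. Any single assignment on a tree of depth $k\ell$ fails for some harm of risk at most $k2^{-(k-1)\ell}$. Counting the possible sets $Z$ gives our second main result.

\begin{theorem}\label{lower theorem}
Let $k\ge 2$, $0<p<1$, and $\ell=\lceil\log_2(k/p)/(k-1)\rceil$. For each blind assignment, to any number of agents, on a complete binary tree of depth at least $k\ell$ with the uniform baseline, there is a harm of risk at most $p$ for which the failure probability is at least
$$
2^{-4k^2\ell\,p^{-1/(k-1)}}.
$$
\end{theorem}
\begin{proof}
There are at most $(2^{k\ell})^{k2^\ell}=2^{k^2\ell2^\ell}$ nonempty sets of at most $k2^\ell$ nodes of depth $k\ell$. The harm determined by each of them has risk at most $k2^{-(k-1)\ell}\le p$. By Lemma~\ref{weak spot lemma}, every assignment fails for at least one of these harms. Hence, the failure probability for one of them is at least $2^{-k^2\ell2^\ell}$. Finally, $2^\ell\le 2(k/p)^{1/(k-1)}\le 4p^{-1/(k-1)}$, because $k\le 2^{k-1}$.
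\end{proof}

The two theorems together determine how reliable blind oversight can be in the factories example. Let $\varepsilon_k(p)$ be the infimum of the numbers $\varepsilon$ such that, for each number of factories, some blind assignment has failure probability at most $\varepsilon$ for all harms of risk at most $p$. For each $k\ge 2$, there are positive constants $c_k$ and $c'_k$ such that, for all sufficiently small $p$,
$$
c_k\,p^{-1/(k-1)}\;\le\;\log\frac{1}{\varepsilon_k(p)}\;\le\;c'_k\,p^{-1/(k-1)}\log\frac1p.
$$
The same argument shows that Corollary~\ref{family corollary} is nearly tight. For $m=k^2\ell2^\ell$, the proof of Theorem~\ref{lower theorem} exhibits at most $2^m$ harms, each of risk at most $k(k^2\log_2m/m)^{k-1}$, such that no single assignment ensures $k$-oversight for all of them.

\section{Related Work}\label{related work}

The closest work is that of \citet{mn26}, from which we take the notion of peer oversight and the rule that a designer may change only who controls the nodes. They solve the design problem for a known harm, on arbitrary finite graphs and without a rarity assumption. Their ranking of nodes is related to the number of disturbances that a safety controller can withstand~\citep{dnt16}. Both rankings are computed from the set of unsafe states, which is not available in our setting.

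Random control of moves has been studied for two players. Random-turn games toss a coin before each move~\citep{pssw07} and are closely connected to bidding games~\citep{llpsu99}. \citet{bip26} consider, among other variants, games in which all nodes are allotted by independent coin tosses before play starts, and they determine the complexity of computing the winning probability. The identity behind Proposition~\ref{coin proposition} is a form of the theorem that a set family order-shatters exactly as many sets as it has members~\citep{ars02}. See \citet{frr06} for a formulation in terms of games. Proposition~\ref{static proposition} explains why this identity does not extend to three agents.

If the designer may add communication and enforce its result, then protection against an unknown rare harm is much easier. For instance, in the spirit of the proportional veto principle~\citep{m81}, each agent could strike out a set of outcomes of probability less than $1/k$, after which a remaining outcome is implemented. Random selection protocols~\citep{ggl98,gvz06} also let honest parties limit the chance that the output lands in a small set not known to the protocol. There, the protocol is free to define the messages and the output, and honest parties rely on their own random coins. In our setting, every move is a real decision in a given tree, and the guarantee is the existence of a strategy that succeeds with certainty.

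Similar concerns arise in AI safety. Protocols for AI control combine a weak trusted model with a strong untrusted one~\citep{gssr24}, and our baseline can be viewed as such a trusted model. Consensus sampling~\citep{kkz25} combines several generative models so that, for every unsafe set, the risk is comparable to that of the safest models. It achieves this by sometimes abstaining. Neither work concerns the distribution of control or responsibility.

Two of our tools are classical. Item~1 of Lemma~\ref{walk lemma} is the maximal inequality for nonnegative supermartingales. Lemma~\ref{round lemma} and Lemma~\ref{many rounds lemma} are instances of probability amplification by read-once formulae~\citep{ms56,v84}. To our knowledge, the reviews on demand of Definition~\ref{watch}, the simultaneous bound of Lemma~\ref{guard lemma}, and both theorems are new.

\section{Conclusion}

This article has shown that peer oversight can be set up by a designer who cannot say which outcomes are harmful. In a tree of bounded branching, it is enough to have a baseline policy that gives each action a probability bounded away from zero and causes harm sufficiently rarely. The required rarity does not depend on how long the mechanism runs. Exactly $k$ agents suffice. On binary trees, the best failure probability that can be guaranteed for all lengths is $\exp(-p^{-1/(k-1)+o(1)})$ as $p$ tends to zero, with or without additional agents.

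The main question left open is the dependence on $k$. A risk of $d^{-(k-1)}$ can defeat even an informed designer, while our blind construction needs a risk of $d^{-O(k^3\log k)}$. It would be interesting to know whether $d^{-O(k)}$ is enough. Like the notion of counterfactual responsibility itself, our results concern the existence of strategies. Another question is when agents with limited computational power can find them.

\begin{thebibliography}{99}

\bibitem[Anstee et~al.(2002)]{ars02}
Anstee, R.P., R\'onyai, L., Sali, A., 2002. Shattering news. Graphs and Combinatorics 18, 59--73.

\bibitem[Bahmani et~al.(2026)]{bip26}
Bahmani, S., Ibsen-Jensen, R., Paul, S., Schewe, S., Slivovsky, F., Tang, Q., Wojtczak, D., Zhu, S., 2026. The complexity of games with randomised control. arXiv:2601.07775.

\bibitem[Dallal et~al.(2016)]{dnt16}
Dallal, E., Neider, D., Tabuada, P., 2016. Synthesis of safety controllers robust to unmodeled intermittent disturbances. In: 55th IEEE Conference on Decision and Control.

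\bibitem[Felszeghy et~al.(2006)]{frr06}
Felszeghy, B., R\'ath, B., R\'onyai, L., 2006. The lex game and some applications. Journal of Symbolic Computation 41, 663--681.

\bibitem[Frankfurt(1969)]{f69}
Frankfurt, H.G., 1969. Alternate possibilities and moral responsibility. The Journal of Philosophy 66, 829--839.

\bibitem[Goldreich et~al.(1998)]{ggl98}
Goldreich, O., Goldwasser, S., Linial, N., 1998. Fault-tolerant computation in the full information model. SIAM Journal on Computing 27, 506--544.

\bibitem[Gradwohl et~al.(2006)]{gvz06}
Gradwohl, R., Vadhan, S., Zuckerman, D., 2006. Random selection with an adversarial majority. In: Advances in Cryptology (CRYPTO 2006), LNCS 4117, 409--426.

\bibitem[Greenblatt et~al.(2024)]{gssr24}
Greenblatt, R., Shlegeris, B., Sachan, K., Roger, F., 2024. AI control: Improving safety despite intentional subversion. In: 41st International Conference on Machine Learning.

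\bibitem[Hoeffding(1963)]{h63}
Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13--30.

\bibitem[Kalai et~al.(2025)]{kkz25}
Kalai, A.T., Kalai, Y.T., Zamir, O., 2025. Consensus sampling for safer generative AI. arXiv:2511.09493.

\bibitem[Lazarus et~al.(1999)]{llpsu99}
Lazarus, A.J., Loeb, D.E., Propp, J.G., Stromquist, W.R., Ullman, D.H., 1999. Combinatorial games under auction play. Games and Economic Behavior 27, 229--264.

\bibitem[Mohsen and Naumov(2026)]{mn26}
Mohsen, S., Naumov, P., 2026. Peer oversight in collective decision making. arXiv:2608.28754.

\bibitem[Moore and Shannon(1956)]{ms56}
Moore, E.F., Shannon, C.E., 1956. Reliable circuits using less reliable relays. Journal of the Franklin Institute 262, 191--208 and 281--297.

\bibitem[Moulin(1981)]{m81}
Moulin, H., 1981. The proportional veto principle. The Review of Economic Studies 48, 407--416.

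\bibitem[Peres et~al.(2007)]{pssw07}
Peres, Y., Schramm, O., Sheffield, S., Wilson, D.B., 2007. Random-turn Hex and other selection games. The American Mathematical Monthly 114, 373--387.

\bibitem[Valiant(1984)]{v84}
Valiant, L.G., 1984. Short monotone formulae for the majority function. Journal of Algorithms 5, 363--366.

\end{thebibliography}

\end{document}
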